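\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\si}{si}
\DeclareMathOperator{\sia}{sia}
\DeclareMathOperator{\scr}{scr}
\DeclareMathOperator{\pc}{pc}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\calS}{\mathcal{S}}

\title{\LARGE\bf Indecomposable and Scrambling Products of Stochastic Matrices: Lower Bounds and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic matrix is indecomposable (SI) if it has a unique stationary distribution, and SIA if it is also aperiodic. Chevalier, Gusev, Hendrickx and Jungers showed that a set of $n\times n$ stochastic matrices has SIA, scrambling and positive-column products as soon as it has one of the three. These products can be chosen of length $O(n^3)$, and their existence is decidable in polynomial time. We study how far these results can be pushed.

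The length bound fails without aperiodicity. The shortest SI product has worst-case length $2^{\Theta(n)}$, and deciding whether one exists is PSPACE-complete, already for two stochastic $0/1$ matrices. For products of period at most a fixed $d$ the length remains polynomial, but the degree must grow linearly with $d$.

We also show that the largest ratio between the lengths of the shortest positive-column and scrambling products of one set is $\Theta(\log\log n)$. The lower bound comes from a single doubly stochastic matrix. It matches, up to a constant factor, the upper bound of F\"ugger, Nowak and Winkler on the radius of nonsplit graphs.
\end{abstract}

\section{Introduction}

A stochastic matrix $P$ is an \emph{SI matrix} (Stochastic Indecomposable) if the averages
\[
\frac1T\sum_{t=0}^{T-1}P^t
\]
converge to a rank-one matrix, or equivalently if $P$ has a unique stationary distribution. It is \emph{SIA} if the powers $P^t$ themselves converge to a rank-one matrix. In a consensus system $x(t+1)=Px(t)$, the agents agree in the limit in the second case, and their time averages agree in the first. In automata theory, SI matrices with entries in $\{0,1\}$ are called \emph{one-cluster} letters. Zhu recently announced a proof of the \v{C}ern\'y conjecture for automata that have such a letter~\cite{Zhu}.

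When the transition matrix can be selected at each step from a set $\calS$, one looks for a short product with good convergence properties and repeats it. Chevalier, Gusev, Hendrickx and Jungers~\cite{CGHJ} organized this question around a chain of matrix classes, running from positive-column through scrambling and Sarymsakov to SIA matrices. To each class they attached an \emph{index}, the length of the shortest product of $\calS$ in that class. They proved that the four indices are defined for the same sets, that these sets can be recognized in polynomial time, and that all four indices are at most $(n^3-n)/6$. They also proved that the scrambling and positive-column indices have the same maximum over sets of $n\times n$ matrices. This suggests one question at each end of the chain.

The first question is whether the chain can be extended to SI matrices. We have not found this problem in the literature. Exponential lengths and PSPACE-completeness are known for positive products of nonnegative matrices~\cite{GGJ}, and exponential lengths for the synchronization of partial automata~\cite{Mart}. Those constructions punish a wrong factor with a zero row or an undefined transition. Stochastic matrices have neither. A wrong factor can merge two states, but merging states is precisely how SIA products are built.

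The second question is whether the scrambling and positive-column indices are comparable for each individual set. They coincide for $0/1$ matrices~\cite[Proposition 3]{CGHJ}. In general, the question amounts to asking at which power a scrambling matrix has a positive column. It is studied in distributed computing, where the transposed graph of a scrambling matrix with positive diagonal is called \emph{nonsplit} and this power is its \emph{radius}. Charron-Bost and Schiper~\cite{CBS} proved an upper bound $O(\log n)$. F\"ugger, Nowak and Winkler~\cite{FNW} improved it to $O(\log\log n)$ and gave an example of radius~$3$. That no constant bound exists can be deduced from a theorem of Haight~\cite{Haight}: for each $k$ there are $n$ and $A\subseteq\Z_n$ such that $A-A=\Z_n$ while the $k$-fold sumset of $A$ is not $\Z_n$. Anbalagan et al.~\cite{AHLNVW} used Haight's theorem to obtain digraphs of large girth in which all pairs of nodes have a common in-neighbor. We know of no earlier lower bound of order $\log\log n$.

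\medskip
\textbf{Our contribution.}
We show that the largest SI-index among sets of $n\times n$ stochastic matrices lies between $2^{n/9-3}$ (for $n\ge18$) and $2^{n+o(n)}$. It is exponential even for two $0/1$ matrices, and deciding whether two such matrices have an SI product is PSPACE-complete. The main tool is a parity mechanism through which a merging of states destroys indecomposability.

The period measures how far the polynomial results of~\cite{CGHJ} extend. For SI products of period at most a fixed $d$, existence is decidable in polynomial time and the largest index is at most $n^{d+2}$. For fixed $d\ge 12$ it is $\Omega(n^{2\lfloor d/12\rfloor})$. In particular, no cubic bound holds for $d\ge24$.

For the second question, we construct for every $n\ge2^{16}$ a scrambling matrix whose first $\lfloor\log_2\log_2n\rfloor-2$ powers have no positive column. This is optimal up to a factor $2+o(1)$. If one only asks for a column with a fixed fraction $\varepsilon\in(0,1)$ of positive entries, our example is optimal up to an additive constant.

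\medskip
\textbf{Paper Organization.}
Section~\ref{sec:classes} introduces the matrix classes (Subsection~\ref{sec:def}) and compares the scrambling and positive-column indices (Subsection~\ref{sec:scr}). Section~\ref{sec:si} deals with the SI-index. Its bounds are proved in Subsection~\ref{sec:bounds}, and the complexity results in Subsection~\ref{sec:complexity}.

\section{Matrix Classes and their Indices}
\label{sec:classes}

\subsection{Definition of the Classes}
\label{sec:def}

All matrices are stochastic, logarithms are in base $2$, and $[n]=\{1,\dots,n\}$. The \emph{graph} of $P$ has an arc $i\to j$ when $P(i,j)>0$. We say that some rows \emph{share a column} if they all have a positive entry in that column.

\begin{definition}[Positive-column and scrambling matrices]
A matrix is \emph{positive-column} if all its rows share a column, and \emph{scrambling} if any two of its rows share a column.
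\end{definition}

\begin{definition}[SI matrix]
A matrix is \emph{SI} if some node of its graph is reachable from every node. The nodes with this property form the \emph{recurrent class}. The \emph{period} is the greatest common divisor of the lengths of the cycles in this class. An SI matrix of period $1$ is \emph{SIA}.
\end{definition}

These conditions are equivalent to those of the introduction, and the classes are nested~\cite{Seneta}:
\[
S_{\rm PC}\subset S_{\rm SCR}\subset S_{\rm SIA}\subset S_{\rm SI}.
\]

\begin{definition}[Indices]
For a set $\calS$, we write $\pc(\calS)$, $\scr(\calS)$, $\sia(\calS)$ and $\si(\calS)$ for the lengths of its shortest nonempty products in these four classes. We write $\si_d(\calS)$ for the length of its shortest nonempty SI product of period at most $d$. The maxima of the last two indices, over the sets of $n\times n$ matrices for which they are defined, are $\si(n)$ and $\si_d(n)$.
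\end{definition}

Thus $\si_1(\calS)=\sia(\calS)$. An \emph{automaton matrix} is a stochastic matrix with entries in $\{0,1\}$. We identify it with a map on the set of states and call it a \emph{letter}. Products are \emph{words}, read from left to right, and $s\cdot w$ is the image of the state $s$ under the word $w$.

A word is SI if and only if its map has exactly one cycle, and its period is then the length of that cycle. The words $uv$ and $vu$ have the same number of cycles, because $u$ and $v$ induce mutually inverse maps between their sets of cycles. Hence \emph{every cyclic shift of an SI word is SI}.

\subsection{From Scrambling to a Positive Column}
\label{sec:scr}

We begin with the upper bound that we intend to match. The argument is that of~\cite{FNW}. We reproduce it to obtain explicit constants and to avoid assuming positive diagonals.

\begin{prop}[after \cite{FNW}]
\label{prop:upper}
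Let $n\ge2$. Every product of $t$ scrambling $n\times n$ matrices has a column with at least $n^{1-2^{-t}}$ positive entries. Every product of $2\lceil\log\log(n+1)\rceil$ such matrices has a positive column.
\end{prop}

\begin{proof}
Let $M$ be a product of $t$ scrambling matrices and let $r=2^t$. Any $r$ rows of $M$, with repetitions allowed, share a column. To see this, group the rows in pairs, choose for each pair a column that it shares in the first factor, and apply induction to these $r/2$ indices and the remaining factors.

Let $C_j$ be the set of rows that are positive in column $j$, and let $U$ be any set of rows. Counting the $r$-tuples in $U$ gives $|U|^r\le\sum_j|U\cap C_j|^r$. So some $j$ satisfies $|U\cap C_j|\ge n^{-1/r}|U|$. The choice $U=[n]$ proves the first claim.

Now let $t=\lceil\log\log(n+1)\rceil$. Then $n^{-1/r}\ge1/2$ and $n2^{-r}<1$, so a greedy choice gives $r$ sets $C_j$ that cover $[n]$. These $r$ indices, seen as rows of another product $M'$ of $t$ scrambling matrices, share a column. That column of $MM'$ is positive.
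\end{proof}

The lower bound uses a graph in which every node has a color and keeps a record of the colors of its recent predecessors. A node never takes a color that is still young in the record of a predecessor.

\begin{definition}[The graph $G_k$]
Let $k\ge2$ and $m=2^{k+1}-1$. The nodes of $G_k$ are the maps $f:[m]\to\{0,\dots,k\}$ that take each value $i$ exactly $2^i$ times. There is an arc $f\to g$ if
\[
1\le g(c)\le f(c)+1\qquad\text{for every $c\in[m]$ with $f(c)<k$.}
\]
The \emph{color} of $f$ is the unique $c$ with $f(c)=0$.
\end{definition}

\begin{lem}
\label{lem:graph}
The graph $G_k$ has the following properties.
\begin{enumerate}
\item[(a)] It has at most $2^{2^{k+2}}$ nodes.
\item[(b)] Any two nodes have a common out-neighbor.
\item[(c)] It is strongly connected.
\item[(d)] If there is a walk of length $t\ge1$ from $f$ to $g$ and $f(c)+t\le k$, then $1\le g(c)\le f(c)+t$. In particular, no walk of length between $1$ and $k$ joins two nodes of the same color.
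\end{enumerate}
\end{lem}

\begin{proof}
(a) Choose the sets $f^{-1}(k),f^{-1}(k-1),\dots$ in turn. The set $f^{-1}(i)$ is taken among $2^{i+1}-1$ remaining elements, and $\sum_{i\le k}2^{i+1}<2^{k+2}$.

(b) Given $f$ and $f'$, let $h=\min(f,f')$ and list $[m]$ in nondecreasing order of $h$. Let $g$ be $1$ on the first two elements, $2$ on the next four, and so on up to $k$, and let $g$ be $0$ on the last element. Then $g$ is a node. For $i<k$, the number of elements with $h(c)\le i$ is at most
\[
2(2^{i+1}-1)=2+4+\dots+2^{i+1}.
\]
Hence $1\le g(c)\le h(c)+1$ whenever $h(c)<k$, which gives $f\to g$ and $f'\to g$.

(c) By (b), exactly one strongly connected component has no outgoing arc. The permutations of $[m]$ act on $G_k$ as automorphisms, so they preserve this component. They act transitively on the nodes, so the component is the whole graph.

(d) By induction, the value of $c$ after $j<t$ steps is at most $f(c)+j<k$. The arc condition therefore applies to $c$ at every step. For the last assertion, take $c$ to be the color of $f$.
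\end{proof}

\begin{thm}
\label{thm:scr}
For every $n\ge2^{16}$ there is an irreducible, doubly stochastic, scrambling $n\times n$ matrix $P$ with positive diagonal such that:
\begin{enumerate}
\item[(i)] $P^t$ has no positive column for $t\le\lfloor\log\log n\rfloor-2$;
\item[(ii)] for every $t\ge1$, each column of $P^t$ has at most $4n^{1-2^{-t-3}}$ positive entries.
\end{enumerate}
\end{thm}

\begin{proof}
Let $k=\lfloor\log\log n\rfloor-2\ge2$. By Lemma~\ref{lem:graph}(a), the number $N$ of nodes of $G_k$ is at most $n$. Choose a map $\pi$ from $[n]$ onto these nodes whose fibers have at most $2n/N$ elements. Let $H$ be the graph on $[n]$ with an arc $i\to j$ if $i=j$ or $\pi(i)\to\pi(j)$.

By Lemma~\ref{lem:graph}(c), $H$ is strongly connected. For each arc of $H$, take a cycle through it and the permutation matrix that rotates this cycle and fixes all other nodes. Let $P$ be the average of these matrices. It is doubly stochastic, its graph is $H$, and it is scrambling by Lemma~\ref{lem:graph}(b). If $P^t(i,j)>0$, then either $i=j$ or there is a walk of length between $1$ and $t$ from $\pi(i)$ to $\pi(j)$.

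(i) Fix a column $j$ and let $g=\pi(j)$. Exchanging a value $1$ and a value $2$ of $g$ gives a node $f\ne g$ of the same color. By Lemma~\ref{lem:graph}(d), $P^t(i,j)=0$ when $\pi(i)=f$ and $t\le k$.

(ii) Note that $2^{k+3}>\log n$. For $t\ge k$ the claimed bound exceeds $n$, so assume $t<k$. If $P^t(i,j)>0$, then Lemma~\ref{lem:graph}(d) shows that $f=\pi(i)$ and $g=\pi(j)$ satisfy
\[
\{c:f(c)\le k-t-1\}\subseteq\{c:g(c)\le k-1\}.
\]
The right-hand side has $2^k-1<m/2$ elements. For a uniformly random node $f$, the left-hand side is a uniformly random subset of $[m]$ of size $2^{k-t}-1$. So the inclusion holds for at most $2^{1-2^{k-t}}N$ nodes $f$. Column $j$ therefore has at most $4n\,2^{-2^{k-t}}\le4n^{1-2^{-t-3}}$ positive entries.
\end{proof}

\begin{corollary}
For $n\ge2^{16}$, the maximum over sets of $n\times n$ stochastic matrices that have a scrambling product satisfies
\[
\lfloor\log\log n\rfloor-1\;\le\;\max_{\calS}\frac{\pc(\calS)}{\scr(\calS)}\;\le\;2\lceil\log\log(n+1)\rceil .
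\]
The same bounds hold for the largest radius of a nonsplit graph on $n$ nodes. Moreover, for fixed $\varepsilon\in(0,1)$, the least number of scrambling factors that guarantees a column with at least $\varepsilon n$ positive entries is $\log\log n+O_\varepsilon(1)$.
\end{corollary}

\begin{proof}
For the upper bounds, apply Proposition~\ref{prop:upper} to the powers of a shortest scrambling product, or of the matrix of the graph. For the lower bounds, take $\calS=\{P\}$ and the transposed graph of $P$, with $P$ as in Theorem~\ref{thm:scr}. The last claim holds because $n^{-2^{-t}}\ge\varepsilon$ when $2^t\ge\log n/\log(1/\varepsilon)$, whereas $4n^{-2^{-t-3}}<\varepsilon$ when $2^{t+3}<\log n/\log(4/\varepsilon)$.
\end{proof}

\section{The SI-index}
\label{sec:si}

We first bound the SI-index from above, with and without a restriction on the period. We then give one construction from which both the lower bounds and the hardness result follow.

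\subsection{Bounds on the SI-index}
\label{sec:bounds}

\subsubsection{Upper bounds}

The first bound passes to automaton matrices, as is done in~\cite{BJO} and in~\cite[Proposition 5]{CGHJ}. It then uses the following result.

\begin{thm}[{Panteleev \cite[Theorem 1]{Pan}}]
\label{thm:pan}
Every element of the semigroup generated by a set of maps $[n]\to[n]$ is a product of at most $2^n\exp\big((1+o(1))\sqrt{(n/2)\ln n}\,\big)$ generators, where $o(1)$ depends only on $n$.
\end{thm}

\begin{prop}
\label{prop:exp}
We have $\si(n)\le2^{n+o(n)}$.
\end{prop}

\begin{proof}
Let $A_1\cdots A_\ell$ be an SI product of $\calS$, and let $j$ be in its recurrent class. Let $\mathcal B$ be the set of automaton matrices whose graph is contained in the graph of some matrix of $\calS$.

Form the graph on $[n]\times\Z_\ell$ with an arc $(i,t-1)\to(i',t)$ whenever $A_t(i,i')>0$. Every node can reach layer $0$, and hence can reach $(j,0)$. Keep one arc leaving $(j,0)$, and at every other node keep the first arc of a shortest path to $(j,0)$. The arcs that remain define $B_1,\dots,B_\ell\in\mathcal B$, and $j$ is reachable from every node in the graph of $B_1\cdots B_\ell$. So this product is SI.

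By Theorem~\ref{thm:pan}, it equals a product of $2^{n+o(n)}$ matrices of $\mathcal B$. Replacing each factor by a matrix of $\calS$ with a larger graph only adds arcs, so the result is still SI.
\end{proof}

For a bounded period, we extend the usual pair-merging argument for synchronizing automata to longer tuples.

\begin{prop}
\label{prop:period}
For all $n$ and $d$, we have $\si_d(n)\le n^{d+2}$.
\end{prop}

\begin{proof}
For $r\ge1$, let $\calS^{(r)}$ be the graph on $[n]^r$ with an arc $(i_1,\dots,i_r)\to(j_1,\dots,j_r)$ if some $A\in\calS$ has $A(i_a,j_a)>0$ for all $a$. Two tuples are joined by a walk of length $t$ exactly when some product of length $t$ has all the corresponding entries positive. Consider the following condition on states $s_0,\dots,s_{m-1}$, with indices modulo $m$.
\begin{itemize}
\item[$(*)$] There is a nonempty walk in $\calS^{(m)}$ from $(s_0,\dots,s_{m-1})$ to $(s_1,\dots,s_{m-1},s_0)$. Moreover, for each $j\in[n]$ there is a walk in $\calS^{(m+1)}$ from $(s_0,\dots,s_{m-1},j)$ to $(s_0,\dots,s_{m-1},s_b)$ for some $b$.
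\end{itemize}

\emph{Claim 1: an SI product $P$ of period $m$ yields states satisfying $(*)$.}
Choose $s_0,\dots,s_{m-1}$ in the consecutive cyclic classes of the recurrent class of $P$. The matrix $P^m$ is primitive on each cyclic class, and every state leads to the recurrent class. Hence, for large $N$, all entries $P^{Nm+1}(s_a,s_{a+1})$ and $P^{Nm}(s_a,s_a)$ are positive, and each $j$ has $P^{Nm}(j,s_b)>0$ for some $b$.

\emph{Claim 2: condition $(*)$ yields an SI product of length at most $n^{m+2}$ whose period divides $m$.}
Shortest walks in $(*)$ give a nonempty product $U$ of length at most $n^m$, and products $V_j$ of length less than $n^{m+1}$. Start from the empty product $V$, and call row $i$ \emph{good} if $V(i,s_b)>0$ for some $b$. While some row $i$ is not good, choose $j$ with $V(i,j)>0$ and replace $V$ by $VV_j$. This makes row $i$ good. All entries $V_j(s_a,s_a)$ are positive, so good rows stay good and all entries $V(s_a,s_a)$ stay positive.

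After at most $n-1$ steps all rows are good. The graph of $VU$ then contains the closed walk $s_0\to s_1\to\dots\to s_0$, and every node has an arc into this walk. So $VU$ is SI, with a period dividing $m$. Its length is at most $(n-1)n^{m+1}+n^m\le n^{m+2}$.
\end{proof}

\subsubsection{Lower bounds}

We encode computations in which a mistake can be detected. The device is a circular row of cells that turns by one position at each step, with the symbol $\bot$ recording a mistake.

\begin{definition}[Register]
A \emph{register} $R$ consists of an even integer $k\ge2$, finite sets $\Gamma$ and $\Sigma$, a map $I:\Z_k\to\Gamma$, a subset $F\subseteq\Gamma$, and a map
\[
\delta:\Z_k\times\Gamma\times\Sigma\to\Gamma\cup\{\bot\}.
\]
We put $\delta(i,\bot,x)=\bot$ and let $x\in\Sigma$ act on $B=\Z_k\times(\Gamma\cup\{\bot\})$ by $(i,\gamma)\cdot x=(i+1,\delta(i,\gamma,x))$. A word $u\in\Sigma^*$ is \emph{accepted} if $(i,I(i))\cdot u\in\Z_k\times F$ for every $i\in\Z_k$.
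\end{definition}

We associate with $R$ a set $\calS_R$ of automaton matrices on the state set $B\times\Z_3$. Let $\sigma_0=-1$, and let $\sigma_i=1$ for $i\ne0$. The letters $x\in\Sigma$ act by
\[
(i,\gamma,y)\cdot x=(i+1,\ \delta(i,\gamma,x),\ \sigma_iy).
\]
One further letter $\#$ acts by
\[
(i,\gamma,y)\cdot\#=
\begin{cases}
(i+1,\ I(i+1),\ y)&\text{if } i\ne0,\ \gamma\in F,\\
(i+1,\ \bot,\ y)&\text{if } i\ne0,\ \gamma\notin F,\\
(1,\ \bot,\ -y)&\text{if } i=0,\ \gamma\in F,\\
(1,\ I(1),\ 1-y)&\text{if } i=0,\ \gamma\notin F.
\end{cases}
\]

A letter that tests and restarts a computation already appears in Kozen's work~\cite{Kozen}. The new ingredient is the coordinate $y$, which is reflected once per turn of the register. A correct computation produces a cycle that goes around the register twice, and the two reflections compose to a rotation of $\Z_3$. A mistake merges two states and leaves a cycle that goes around only once. A reflection then remains, and it splits the cycle in two.

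\begin{lem}
\label{lem:main}
Let $R$ be a register.
\begin{enumerate}
\item[(a)] If $u$ is accepted and $\gcd(|u|+1,k)=1$, then $u\#$ is an SI word of $\calS_R$, of period $6k$.
\item[(b)] If $w$ is an SI word of $\calS_R$, then some word shorter than $w$ is accepted.
\end{enumerate}
\end{lem}

\begin{proof}
The first two coordinates evolve independently of $y$, so every word also acts on $B$. The letter $\#$ maps $B$ into the set of $2k$ elements
\[
D=\{(i,I(i)),\ (i,\bot):i\in\Z_k\},
\]
and it treats every $\gamma\notin F$ exactly as it treats $\bot$.

\emph{Observation.} Suppose that a word $w$ of length $\ell$ has a cycle $Z$ in $B$ of length $pk$, for an integer $p$. Follow one element of $Z$ through $pk$ applications of $w$. Each of the $pk\ell$ letters changes $y$ into $\sigma_iy$ plus a constant that does not depend on $y$, and position $i=0$ occurs exactly $p\ell$ times. The resulting \emph{return map} on $\Z_3$ is therefore
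\begin{equation}
\label{eq:return}
y\mapsto(-1)^{p\ell}y+c
\end{equation}
for some $c\in\Z_3$. The cycles of $w$ in $Z\times\Z_3$ correspond bijectively to the cycles of this map.

(a) Let $\ell=|u|+1$. Since $u$ is accepted, $u\#$ sends $(i,I(i))$ to $(i+\ell,I(i+\ell))$ and $(i,\bot)$ to $(i+\ell,\bot)$. The only exception is the position $i$ with $i+|u|=0$, where the two images are exchanged. As $i\mapsto i+\ell$ is a $k$-cycle, $D$ is a single cycle of $u\#$, of length $2k$.

Here $p=2$, so the sign in~\eqref{eq:return} is $+$. Along the cycle, the fourth case in the definition of $\#$ occurs exactly once, and it is the only transition that adds a nonzero constant. Thus $c=\pm1$, and $D\times\Z_3$ is a single cycle of length $6k$. Every state is mapped into $D\times\Z_3$, so there is no other cycle.

(b) After a cyclic shift, we may assume that $w$ either ends with $\#$ or does not contain $\#$. Let $\ell=|w|$. Two distinct cycles of $w$ in $B$, or in $\Z_k$, would give two disjoint invariant sets of states. So $w$ has a unique cycle $Z$ in $B$, and $\gcd(\ell,k)=1$. Consequently $\ell$ is odd, and $|Z|=pk$ for some integer $p\ge1$.

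If $p$ were odd, the return map would be $y\mapsto c-y$. This map has one fixed point and one $2$-cycle, so $w$ would not be SI. Hence $p$ is even.

If $w$ did not contain $\#$, then $\Z_k\times\{\bot\}$ would be a cycle, giving $p=1$. So $w$ ends with $\#$, and $Z\subseteq D$. Since $p\ge2$, we get $Z=D$. In particular, $w$ is injective on $D$.

Write $w=u\#v$ with $u\in\Sigma^*$. Then $u\#$ is injective on $D$ as well. If $(i,I(i))\cdot u$ were outside $\Z_k\times F$ for some $i$, then $u\#$ would send $(i,I(i))$ and $(i,\bot)$ to the same element. Hence $u$ is accepted.
\end{proof}

We apply the lemma to a linear feedback shift register of maximal period.

\begin{thm}
\label{thm:lower}
Let $k\ge2$ be even and let $q$ be a prime power. There is a set of $q+1$ automaton matrices of dimension $3k(q+1)$ that has an SI product of period $6k$, and has no SI product of length less than $q^k-k$.
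\end{thm}

\begin{proof}
Let $\alpha$ generate the multiplicative group of $\F_{q^k}$. Then $1,\alpha,\dots,\alpha^{k-1}$ is a basis over $\F_q$, and we identify a map $C:\Z_k\to\F_q$ with the element $\sum_{i=0}^{k-1}C(i)\alpha^i$. Write $\alpha^k=\sum_{i=0}^{k-1}\lambda_i\alpha^i$. Take $\Gamma=\Sigma=\F_q$ and $F=\{1\}$, and put
\[
\delta(i,\gamma,x)=\gamma+\lambda_{i+1}x\quad(0\le i\le k-2),\qquad
\delta(k-1,\gamma,x)=\begin{cases}\lambda_0x&\text{if }\gamma=x,\\ \bot&\text{otherwise.}\end{cases}
\]
Suppose that the register holds $C$. The letter $x=C(k-1)$ changes its content into $\alpha C$. Any other letter produces a symbol $\bot$, which no letter of $\Sigma$ removes.

Let $J=\sum_{i=0}^{k-1}\alpha^i\ne0$. Let $\ell$ be the largest integer with $\ell\le q^k-1$ and $\ell\equiv1\pmod k$, so that $\ell\ge q^k-k$. Set $I=\alpha^{1-\ell}J$. An accepted word of length $t$ exists if and only if $\alpha^tI=J$, that is, $t\equiv\ell-1\pmod{q^k-1}$. The shortest accepted word thus has length $\ell-1$. By Lemma~\ref{lem:main}, $\si(\calS_R)=\ell$, and this length is attained by a product of period $6k$.
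\end{proof}

A standard encoding reduces the number of matrices to two.

\begin{lem}
\label{lem:two}
From a set $\calS$ of $m$ automaton matrices of dimension $n\ge2$, one can build in polynomial time a set $\calS'$ of two automaton matrices of dimension $mn$ that has an SI product if and only if $\calS$ has one. In that case, $\si(\calS')\ge\si(\calS)$.
\end{lem}

\begin{proof}
Let $x_1,\dots,x_m$ be the letters of $\calS$. On $[n]\times[m]$, define
\[
(s,i)\cdot a=(s,\min(i+1,m)),\qquad (s,i)\cdot b=(s\cdot x_i,1).
\]
A power of $a$ has $n\ge2$ fixed points and is not SI. Any other word has a cyclic shift $a^{e_1}b\cdots a^{e_r}b$. This word maps all states into $[n]\times\{1\}$, and acts there as $x_{i_1}\cdots x_{i_r}$ with $i_j=\min(e_j+1,m)$. The two words therefore have the same number of cycles, and the second is not longer than the first. Every nonempty word of $\calS$ arises in this way.
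\end{proof}

\begin{corollary}
\label{cor:si}
\begin{enumerate}
\item[(i)] For $n\ge18$ there are three $n\times n$ automaton matrices whose SI-index is defined and at least $2^{n/9-3}$. Hence $\si(n)=2^{\Theta(n)}$.
\item[(ii)] For $n\ge54$ there are two $n\times n$ automaton matrices whose SI-index is defined and at least $2^{n/27-3}$.
\item[(iii)] For each fixed $d\ge12$, we have $\si_d(n)=\Omega(n^{2\lfloor d/12\rfloor})$.
\end{enumerate}
\end{corollary}

\begin{proof}
We can increase the dimension freely by adding states that every letter sends to the first state, since this changes no cycle. Note also that $q^k-k\ge q^k/2$.

For (i), use Theorem~\ref{thm:lower} with $q=2$ and $k=2\lfloor n/18\rfloor$, together with Proposition~\ref{prop:exp}. For (ii), take $q=2$ and $k=2\lfloor n/54\rfloor$, and apply Lemma~\ref{lem:two}. For (iii), take $k=2\lfloor d/12\rfloor$, so that $6k\le d$, and let $q$ be the largest power of $2$ with $3k(q+1)\le n$. Then $q=\Omega(n)$.
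\end{proof}

\subsection{Complexity Results}
\label{sec:complexity}

The input is a finite set of stochastic matrices with rational entries. Recall that the \emph{intersection problem} asks whether given deterministic finite automata over a common alphabet accept a common word. It is PSPACE-complete~\cite{Kozen}.

\begin{thm}
Deciding whether a set of stochastic matrices has an SI product is PSPACE-complete, even for sets of two automaton matrices. For each fixed $d$, the existence of an SI product of period at most $d$ is decidable in polynomial time.
\end{thm}

\begin{proof}
One can guess the factors of an SI product one at a time, storing only the graph of the current product. By Savitch's theorem, the problem is in PSPACE.

For hardness, let $\mathcal A_0,\dots,\mathcal A_{k-1}$ be an instance of the intersection problem. By repeating an automaton, we may assume that $k$ is even. We add to the alphabet a letter that fixes all states, which does not change the answer. Define a register $R$ over this alphabet as follows:
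\begin{itemize}
\item $\Gamma$ is the disjoint union of the state sets;
\item $I(i)$ is the initial state of $\mathcal A_i$, and $F$ is the set of all accepting states;
\item $\delta(i,\gamma,x)$ is the successor of $\gamma$ under $x$ in its own automaton.
\end{itemize}
The words accepted by $R$ are exactly those accepted by all the $\mathcal A_i$. If there is such a word, the added letter lets us make its length a multiple of $k$. By Lemma~\ref{lem:main}, $\calS_R$ has an SI product if and only if the automata accept a common word. The set $\calS_R$ has dimension $3k(|\Gamma|+1)$ and is built in polynomial time. Lemma~\ref{lem:two} then reduces it to two matrices.

Finally, by the two claims in the proof of Proposition~\ref{prop:period}, an SI product of period at most $d$ exists if and only if $(*)$ holds for some $m\le d$ and some states $s_0,\dots,s_{m-1}$. This can be tested by $n^{O(d)}$ reachability computations in graphs with at most $n^{d+1}$ nodes.
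\end{proof}

\section*{Conclusion}

The polynomial bound and the polynomial-time test of~\cite{CGHJ} extend from SIA products to SI products of any fixed period. When the period is unrestricted, the index is exponential and the existence problem is PSPACE-complete. At the other end of the chain, the scrambling and positive-column indices have the same maximum, but on an individual set they can differ by a factor of order $\log\log n$, and by no more.

We have determined these orders of growth but not the constants. The base of the exponential in $\si(n)$ lies between $2^{1/9}$ and $2$. The largest radius of a nonsplit graph lies between $\log\log n-O(1)$ and $2\log\log n+O(1)$. It would also be interesting to know the SI-index of sets of doubly stochastic matrices. Our construction relies on merging states and does not apply to them, and this case includes the problem of the shortest $n$-cycle in a permutation group.

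\begin{thebibliography}{99}

\bibitem{AHLNVW} Y.~Anbalagan, H.~Huang, S.~Lovett, S.~Norin, A.~Vetta, and H.~Wu. Large supports are required for well-supported Nash equilibria. In \emph{APPROX/RANDOM}, 2015.

\bibitem{BJO} V.~D. Blondel, R.~M. Jungers, and A.~Olshevsky. On primitivity of sets of matrices. \emph{Automatica}, 61, 2015. arXiv:1306.0729.

\bibitem{CBS} B.~Charron-Bost and A.~Schiper. The Heard-Of model: computing in distributed systems with benign faults. \emph{Distributed Computing}, 22(1):49--71, 2009.

\bibitem{CGHJ} P.-Y. Chevalier, V.~V. Gusev, J.~M. Hendrickx, and R.~M. Jungers. Sets of stochastic matrices with converging products: bounds and complexity. arXiv:1712.02614, 2017.

\bibitem{FNW} M.~F\"ugger, T.~Nowak, and K.~Winkler. On the radius of nonsplit graphs and information dissemination in dynamic networks. \emph{Discrete Applied Mathematics}, 282, 2020. arXiv:1901.06824.

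\bibitem{GGJ} B.~Gerencs\'er, V.~V. Gusev, and R.~M. Jungers. Primitive sets of nonnegative matrices and synchronizing automata. \emph{SIAM J. Matrix Anal. Appl.}, 39, 2018. arXiv:1602.07556.

\bibitem{Haight} J.~A. Haight. Difference covers which have small $k$-sums for any $k$. \emph{Mathematika}, 20:109--118, 1973.

\bibitem{Kozen} D.~Kozen. Lower bounds for natural proof systems. In \emph{FOCS}, pages 254--266, 1977.

\bibitem{Mart} P.~Martyugin. A lower bound for the length of the shortest carefully synchronizing words. \emph{Russian Mathematics}, 54(1):46--54, 2010.

\bibitem{Pan} P.~Panteleev. Preset distinguishing sequences and diameter of transformation semigroups. In \emph{LATA}, 2015. arXiv:1412.0034.

\bibitem{Seneta} E.~Seneta. \emph{Non-negative Matrices and Markov Chains}. Springer, 1981.

\bibitem{Zhu} Y.~Zhu. The \v{C}ern\'y conjecture for one-cluster automata via annular spectral descent. arXiv:2607.19675, 2026.

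\end{thebibliography}

\end{document}
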